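\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wf}{\widehat f}
\newcommand{\convpp}{\stackrel{a.s.}{\longrightarrow}}
\newcommand{\convprob}{\stackrel{p}{\longrightarrow}}
\newcommand{\convdist}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\noi}{\medskip\noindent}

\begin{document}

\title{Short proofs of two limit theorems for $k$-nearest neighbor density estimation on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Henry, Mu\~noz and Rodriguez proved that a $k$-nearest neighbor kernel density estimator, on a complete Riemannian manifold with positive injectivity radius, is uniformly consistent and asymptotically normal. We give elementary proofs of both theorems under weaker hypotheses. For a compactly supported Lipschitz kernel, a density that is positive and $C^2$ near the point, and $k\to\infty$ with $kn^{-4/(d+4)}$ convergent, normality follows from Lindeberg's theorem and one application of the Cauchy--Schwarz inequality. No rate or limit law for the random bandwidth is needed. For a bounded, compactly supported, almost everywhere continuous kernel and $\log n\ll k\ll n$, a count of the observations in small balls gives strong uniform consistency on compact sets at whose points the density is positive and continuous.
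\end{abstract}

\section{Introduction}

Given an independent sample $X_1,\dots,X_n$ from a density $f$ on $\R^d$, let $H_n(x)$ be the radius of the smallest closed ball about $x$ that contains $k=k_n$ observations. The nearest neighbor estimator of $f$ with kernel $K$ is
$$
\frac1{nH_n^d(x)}\sum_{j=1}^nK\left(\frac{\|x-X_j\|}{H_n(x)}\right).
$$
For the uniform kernel it goes back to Loftsgaarden and Quesenberry (1965). Its consistency was studied by Devroye and Wagner (1977) and Moore and Yackel (1977a), its moments by Mack and Rosenblatt (1979), and its limit law by Moore and Yackel (1977b) and Mack (1980). The difficulty throughout is that the bandwidth depends on the sample, so the summands are dependent.

For data on a Riemannian manifold, Pelletier (2005) introduced a kernel estimator with a deterministic bandwidth. Its asymptotic theory is in Henry and Rodriguez (2009); see also Lee et al.\ (2026). Henry, Mu\~noz and Rodriguez (2011), cited below as HMR, defined the nearest neighbor version and proved its strong uniform consistency and asymptotic normality.

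Their proof of normality expands the estimator to second order in the bandwidth. The leading term is treated by the theorem of Henry and Rodriguez. The linear term needs a cancellation coming from the divergence theorem, together with a separate central limit theorem for $H_n$, which uses the curvature expansion of the volume of small balls. The remainder is split into four further sums. Their proof of consistency encloses the estimator between two estimators with deterministic bandwidths, which requires a monotone kernel. It then appeals to one uniform result for those estimators and another for $H_n$.

Two other routes to normality are familiar in Euclidean space. One is to condition on $H_n$, as Mack and Rosenblatt (1979) do for the moments. This calls for the conditional law of the neighbors, a conditional central limit theorem, a second one for $H_n$, and a combination of the two limits. The other is to regard the estimator as a process indexed by the bandwidth, to prove that this process is tight, and to substitute the random bandwidth. This idea is due to Krieger and Pickands (1981) and Abramson (1982); see Boente and Fraiman (1995) for dependent data. The argument closest to ours is that of Portier (2021), who treats nearest neighbor regression in this way by means of a functional central limit theorem under bracketing entropy.

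We borrow the substitution from this second route, and observe that for the kernels of HMR it needs no theory of weak convergence of processes. Once the process is centered, its derivative in the bandwidth is again a centered sum of independent variables, with bounded variance. The Cauchy--Schwarz inequality, in the usual form of the one-dimensional Sobolev inequality, then removes the random bandwidth in the single line (\ref{key}). All we need to know about $H_n$ comes from Chebyshev's inequality. What is left is the standard computation for a deterministic bandwidth, which we include.

For consistency we apply one probability estimate, to the number of observations in a ball, and read off from it both the bandwidth and the kernel sum. The estimate is the usual combination of a net with an exponential bound, used for nearest neighbor radii on manifolds by Cheng and Wu (2020). The passage from indicators to Riemann integrable kernels is also known for deterministic bandwidths; see Wu and Wu (2020). Neither of our proofs quotes any result on density estimation.

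Section 2 recalls the geometry and defines the estimator. The two theorems are stated in Sections 3.1 and 3.2, under the numbers they have in HMR. The Appendix contains the proofs.

\section{Preliminaries and the estimator}

As in HMR, $(M,g)$ is a complete $d$-dimensional Riemannian manifold without boundary, with distance $d_g$ and injectivity radius $\iota\in(0,\infty]$. We identify $T_pM$ with $\R^d$ by an orthonormal basis, and write $v_d$ for the volume of the unit ball of $\R^d$.

On $\{\|u\|<\iota\}$ the map $\exp_p$ is a diffeomorphism onto $\{q:d_g(p,q)<\iota\}$, and $d_g(p,\exp_pu)=\|u\|$. In these normal coordinates the Riemannian volume is $\theta_p(\exp_pu)\,du$, which defines the volume density function $\theta$. On $\{(p,q):d_g(p,q)<\iota\}$ this function is positive and jointly continuous, with $\theta_p(p)=1$. It is also symmetric: $\theta_p(q)=\theta_q(p)$ (Besse, 1978, Lemma 6.12). Put $w(p,q)=1/\theta_q(p)$ if $d_g(p,q)<\iota$, and $w(p,q)=0$ otherwise.

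Let $X$ have density $f$ with respect to the Riemannian volume. In normal coordinates the weight $w$ cancels the volume density. Hence, for $0<r<\iota$ and every bounded Borel function $\phi$ on $[0,\infty)$ that vanishes on $(1,\infty)$,
\begin{equation}\label{mean}
E\left[w(p,X)\,\phi\left(\frac{d_g(p,X)}r\right)\right]=r^d\int_{\R^d}\phi(\|u\|)\,f(\exp_p(ru))\,du .
\end{equation}

Suppose that $f:M\to\R$ is positive and continuous at each point of a compact set $M_0$, which may be a single point. By compactness,
\begin{equation}\label{flat}
\sup_{p\in M_0,\ d_g(p,q)\le r}\left(|w(p,q)-1|+\left|\frac{f(q)}{f(p)}-1\right|\right)\to0\qquad\mbox{as } r\to0 .
\end{equation}
So (\ref{mean}), with $\phi$ the indicator of $[0,1]$, gives
\begin{equation}\label{ball}
P(d_g(p,X)\le r)=v_d\,f(p)\,r^d\,(1+o(1))\qquad\mbox{as $r\to0$, uniformly in }p\in M_0 .
\end{equation}

\subsection{The estimator}

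Let $X_1,X_2,\dots$ be independent copies of $X$, and let $k_n$ be integers with $2\le k_n\le n$. Throughout, $K$ is a bounded Borel function on $[0,\infty)$ that vanishes on $(1,\infty)$ and satisfies $\int_{\R^d}K(\|u\|)\,du=1$. It may take negative values.

Write $N_n(p,r)=\#\{j\le n:d_g(p,X_j)\le r\}$. The distance $H_n(p)$ from $p$ to its $k_n$-th nearest observation is characterized by
\begin{equation}\label{dual}
H_n(p)\le r\iff N_n(p,r)\ge k_n .
\end{equation}
With $\zeta_n(p)=\min\{H_n(p),\iota\}$, the estimator of HMR is
$$
\wf_n(p)=\frac1{n\zeta_n^d(p)}\sum_{j=1}^nw(p,X_j)\,K\left(\frac{d_g(p,X_j)}{\zeta_n(p)}\right).
$$
We shall compare $\zeta_n(p)$ with the deterministic radius
$$
h_n(p)=\left(\frac{k_n}{n\,v_d\,f(p)}\right)^{1/d}.
$$
If $k_n/n\to0$, then (\ref{ball}) shows that, for each $t>0$,
\begin{equation}\label{count}
k_n^{-1}\,E\,N_n(p,th_n(p))\to t^d\qquad\mbox{uniformly in }p\in M_0 .
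\end{equation}

\section{Asymptotic results}

\subsection{Uniform consistency}

The first theorem uses the following assumptions.

\begin{enumerate}
\item[$A1.$] The set $M_0\subset M$ is compact, and $f:M\to\R$ is positive and continuous at each point of $M_0$.
\item[$A2.$] $k_n/n\to0$ and $k_n/\log n\to\infty$.
\item[$A3.$] $K$ is continuous at Lebesgue almost every point.
\end{enumerate}

\noi\textbf{Remark 3.1.1.} Hypotheses $H1$ to $H5$ of HMR imply $A1$ to $A3$. They ask in addition that $f$ be bounded and of class $C^2$ near $M_0$, and that $K$ be nonnegative, Lipschitz and nonincreasing.

\noi\textbf{Theorem 3.1.2.} \textsl{Under $A1$ to $A3$,}
$$
\sup_{p\in M_0}|\wf_n(p)-f(p)|\convpp0 .
$$

\subsection{Asymptotic normality}

Now fix $p\in M$ and replace $A1$ to $A3$ by the following.

\begin{enumerate}
\item[$A4.$] $f(p)>0$, and $f$ is of class $C^2$ in a neighborhood of $p$.
\item[$A5.$] $k_n\to\infty$ and $\sqrt{k_nn^{-4/(d+4)}}\to\beta\in[0,\infty)$.
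\item[$A6.$] $K$ is Lipschitz on $[0,\infty)$.
\end{enumerate}

\noindent Let $\Delta f(p)=\sum_{i=1}^d\partial_i^2(f\circ\exp_p)(0)$. Assumption $A5$ gives $k_n/n\to0$ and
\begin{equation}\label{gamma}
\sqrt{k_n}\,h_n^2(p)\to\gamma:=\frac{\beta^{(d+4)/d}}{(v_df(p))^{2/d}} .
\end{equation}

\noi\textbf{Remark 3.2.1.} Assumptions $A4$ and $A5$ follow from $H5$ and $H6$ in Section 3.2 of HMR, and $A6$ is part of their $H4$. Like $H4$, it forces $K(1)=0$ and so excludes the uniform kernel. Their hypothesis $H7$, which involves the second derivative of $K$, is not needed.

\noi\textbf{Theorem 3.2.2.} \textsl{Under $A4$ to $A6$,
$$
\sqrt{k_n}\,\big(\wf_n(p)-f(p)\big)\convdist\mathcal N\big(b(p),\sigma^2(p)\big),
$$
where}
$$
b(p)=\frac\gamma2\,\Delta f(p)\int_{\R^d}K(\|u\|)\,u_1^2\,du,
\qquad
\sigma^2(p)=v_d\,f^2(p)\int_{\R^d}K^2(\|u\|)\,du .
$$

\noi\textbf{Remark 3.2.3.} The only property of the bandwidth used in the proof is $\zeta_n(p)/h_n(p)\convprob1$. The conclusion therefore holds for every positive random bandwidth with this property. For example, the number of neighbors may be any random $\widehat k_n\in\{2,\dots,n\}$ with $\widehat k_n/k_n\convprob1$, since Step 1 of the proof applies to it unchanged.

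\noi\textbf{Remark 3.2.4.} HMR derive Theorem 3.2.2 from an auxiliary limit law for the bandwidth, their Theorem 3.2.3. It plays no part in our proofs, but its mean needs a correction. Under $A4$ and $A5$, with $\tau(p)$ the scalar curvature,
$$
\sqrt{k_n}\left(\frac{h_n^d(p)}{\zeta_n^d(p)}-1\right)\convdist\mathcal N(\gamma\kappa,1),
\qquad
\kappa=\frac1{d+2}\left(\frac{\Delta f(p)}{2f(p)}-\frac{\tau(p)}6\right).
$$
The mean printed in HMR has the opposite sign on $\tau$ and lacks the factor $1/2$. This does not affect their Theorem 3.2.2.

\appendix
\section*{Appendix}

\subsection*{Proof of Theorem 3.1.2}

\textit{Step 1: counts on a net.} Let $Q_n$ be a maximal subset of $M_0$ whose points are at least $1/n$ apart. Every point of $M_0$ is within $1/n$ of $Q_n$. The balls of radius $1/(3n)$ about the points of $Q_n$ are disjoint, so (\ref{ball}) gives $\#Q_n=O(n^d)$.

Bernstein's inequality states that a binomial variable $N$ satisfies
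$$
P(|N-EN|\ge x)\le2\exp\left(-\frac{x^2}{2EN+2x/3}\right),\qquad x>0 .
$$
Fix $t,\varepsilon>0$ and take $x=\varepsilon k_n/2$. By (\ref{count}) there are $a,C>0$ such that, for large $n$,
$$
P\left(\max_{q\in Q_n}\left|k_n^{-1}N_n(q,th_n(q))-t^d\right|>\varepsilon\right)\le Cn^de^{-ak_n}.
$$
This is summable by $A2$. By the Borel--Cantelli lemma, almost surely the maximum tends to $0$ for every rational $t>0$. Fix such an outcome; the rest of the proof is deterministic. It suffices to show that $\wf_n(p_n)-f(p_n)\to0$ for an arbitrary sequence $p_n\in M_0$.

\noi\textit{Step 2: counts about $p_n$.} We claim that, for all radii $r_n$ and all $t>0$,
\begin{equation}\label{seq}
r_n/h_n(p_n)\to t\quad\Longrightarrow\quad k_n^{-1}N_n(p_n,r_n)\to t^d .
\end{equation}
Choose $q_n\in Q_n$ within $1/n$ of $p_n$. Then $h_n(q_n)/h_n(p_n)\to1$ by (\ref{flat}). Also $1/n=o(h_n(p_n))$, because $(nh_n(p_n))^d\ge k_n/(v_d\max_{M_0}f)$. For rationals $0<s<t<s'$ and large $n$, the triangle inequality therefore gives
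$$
N_n(q_n,sh_n(q_n))\le N_n(p_n,r_n)\le N_n(q_n,s'h_n(q_n)),
$$
and (\ref{seq}) follows from Step 1.

\noi\textit{Step 3: the estimator.} Write $\zeta_n=\zeta_n(p_n)$. Apply (\ref{seq}) first with $r_n=(1\pm\varepsilon)h_n(p_n)$. By (\ref{dual}), $H_n(p_n)/h_n(p_n)\to1$. As $h_n(p_n)\to0$, also $\zeta_n/h_n(p_n)\to1$.

Apply (\ref{seq}) next with $r_n=t\zeta_n$. Let $\mu_n$ be the measure on $[0,1]$ that puts mass $1/k_n$ at $d_g(p_n,X_j)/\zeta_n$ for each $j\le n$ with $d_g(p_n,X_j)\le\zeta_n$. Then $\mu_n([0,t])\to t^d$ for $0<t\le1$, so $\mu_n$ converges weakly to the law with density $d\,t^{d-1}$. Since $K$ is bounded and almost everywhere continuous,
$$
\int K\,d\mu_n\to d\int_0^1K(t)\,t^{d-1}\,dt=\frac1{v_d}\int_{\R^d}K(\|u\|)\,du=\frac1{v_d}.
$$
By (\ref{flat}), the weights $w(p_n,X_j)$ of these observations tend to $1$ uniformly. Hence
$$
\wf_n(p_n)=v_d\,f(p_n)\,\frac{h_n^d(p_n)}{\zeta_n^d}\left(\int K\,d\mu_n+o(1)\right)=f(p_n)+o(1).\qquad\square
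$$

\subsection*{Proof of Theorem 3.2.2}

We use (\ref{flat}) and (\ref{count}) with $M_0=\{p\}$, and drop $p$ from $h_n$ and $\zeta_n$. Put
$$
w_j=w(p,X_j),\qquad\rho_j=d_g(p,X_j)/h_n,\qquad T_n=h_n/\zeta_n .
$$
Take $n$ so large that $2h_n<\iota$ and that $w_j\le2$ whenever $\rho_j\le2$.

\noi\textit{Step 1: the bandwidth.} The count $N_n(p,th_n)$ is binomial. By (\ref{count}), $N_n(p,th_n)/k_n$ has mean tending to $t^d$ and variance $O(1/k_n)$, so it tends to $t^d$ in probability. Taking $t=1\pm\varepsilon$ and using (\ref{dual}), we get $T_n\convprob1$. In particular, the event $\Omega_n=\{1/2\le T_n\le2\}$ has probability tending to $1$.

\noi\textit{Step 2: centering.} For $1/2\le t\le2$ and $0<r<\iota$, define
$$
Z_n(t)=\frac1{\sqrt{k_n}}\sum_{j=1}^n\big\{w_jK(t\rho_j)-E[w_jK(t\rho_j)]\big\},
\qquad
m(r)=\int_{\R^d}K(\|u\|)f(\exp_p(ru))\,du .
$$
By (\ref{mean}), $E[w_jK(t\rho_j)]=(h_n/t)^d\,m(h_n/t)$. Evaluating the function $Z_n$ at $t=T_n$ gives $Z_n(T_n)=k_n^{-1/2}\,n\zeta_n^d\,(\wf_n(p)-m(\zeta_n))$ on $\Omega_n$. Since $n\zeta_n^d=k_n/(v_df(p)T_n^d)$, on $\Omega_n$ we have
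\begin{equation}\label{split}
\sqrt{k_n}\,\big(\wf_n(p)-f(p)\big)=v_d\,f(p)\,T_n^d\,Z_n(T_n)+\sqrt{k_n}\,\big(m(\zeta_n)-f(p)\big).
\end{equation}

\noi\textit{Step 3: removing the random bandwidth.} Let $L$ be a Lipschitz constant of $K$. Let $K'$ be the derivative of $K$ where it exists, and $0$ elsewhere. Then $K(t\rho)-K(\rho)=\int_1^t\rho K'(s\rho)\,ds$ for all $\rho\ge0$. Moreover, since $K'$ vanishes on $(1,\infty)$,
$$
|w_j\rho_jK'(s\rho_j)|\le4L\,\mathbf 1\{\rho_j\le2\}\qquad\mbox{for }1/2\le s\le2 .
$$
By Fubini's theorem, $Z_n(t)-Z_n(1)=\int_1^tD_n(s)\,ds$ for all $t\in[1/2,2]$ simultaneously, where
$$
D_n(s)=\frac1{\sqrt{k_n}}\sum_{j=1}^n\big\{w_j\rho_jK'(s\rho_j)-E[w_j\rho_jK'(s\rho_j)]\big\}.
$$
The summands are independent and centered, so $ED_n^2(s)\le16L^2\,EN_n(p,2h_n)/k_n$. By (\ref{count}) this is bounded uniformly in $n$ and $s$. On $\Omega_n$, the Cauchy--Schwarz inequality gives
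\begin{equation}\label{key}
|Z_n(T_n)-Z_n(1)|^2\le|T_n-1|\int_{1/2}^2D_n^2(s)\,ds .
\end{equation}
The first factor tends to $0$ in probability, and the second has bounded expectation. Hence $Z_n(T_n)-Z_n(1)\convprob0$.

\noi\textit{Step 4: the limit.} The variable $Z_n(1)$ is a sum of independent centered terms, uniformly bounded by $O(k_n^{-1/2})$. By (\ref{flat}), $w_1^2=(1+o(1))\,w_1$ uniformly on $\{\rho_1\le1\}$. So (\ref{mean}), applied to $K^2$ and to $K$, gives
\begin{align*}
\mathrm{Var}\,Z_n(1)&=\frac{nh_n^d}{k_n}\left\{(1+o(1))\int_{\R^d}K^2(\|u\|)f(\exp_p(h_nu))\,du-h_n^d\,m^2(h_n)\right\}\\
&\to\frac1{v_d}\int_{\R^d}K^2(\|u\|)\,du .
\end{align*}
By Lindeberg's theorem, $v_df(p)Z_n(1)\convdist\mathcal N(0,\sigma^2(p))$. By Steps 1 and 3, the first term on the right of (\ref{split}) has the same limit.

For the second term, expand $f\circ\exp_p$ to second order at $0$. The linear terms and the mixed quadratic terms integrate to zero against the radial function $K(\|u\|)$. Thus
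$$
\frac{m(r)-f(p)}{r^2}\to\frac12\,\Delta f(p)\int_{\R^d}K(\|u\|)\,u_1^2\,du\qquad\mbox{as }r\to0 .
$$
By Step 1 and (\ref{gamma}), $\zeta_n\convprob0$ and $\sqrt{k_n}\,\zeta_n^2\convprob\gamma$. So the second term tends to $b(p)$ in probability, and Slutsky's lemma finishes the proof. \hfill$\square$

\subsection*{Proof of Remark 3.2.4}

This is the binomial argument of HMR, with the constants recomputed. We use the expansion $\theta_p(\exp_pu)=1-\frac16\mathrm{Ric}_p(u,u)+O(\|u\|^3)$ (Gray and Vanhecke, 1979) and the identity $\int_{\|u\|\le1}u_iu_j\,du=\delta_{ij}v_d/(d+2)$. Integrating $f\theta_p$ in normal coordinates gives
$$
P(d_g(p,X)\le r)=v_d\,f(p)\,r^d\,\big(1+\kappa r^2+o(r^2)\big).
$$
Fix $z\in\R$ and let $r_n=h_n(1+z/\sqrt{k_n})^{-1/d}$. For large $n$, (\ref{dual}) shows that $\sqrt{k_n}(h_n^d/\zeta_n^d-1)\ge z$ exactly when $N_n(p,r_n)\ge k_n$. By (\ref{gamma}), this binomial count has mean $k_n+\sqrt{k_n}(\gamma\kappa-z+o(1))$ and variance $k_n(1+o(1))$. By Lindeberg's theorem, the probability of the event tends to $1-\Phi(z-\gamma\kappa)$, where $\Phi$ is the standard normal distribution function. \hfill$\square$

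\end{document}
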